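# Hamming Codes Attain the Meta-Converse for the Memoryless Qubit Depolarizing Channel at Large Blocklength or Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized perfect codes are known to be optimal for symmetric classical-quantum channels. The memoryless qubit depolarizing channel loses this symmetry once the codewords may be entangled. We prove that binary Hamming codes still attain the meta-converse for this channel in two cases: at every depolarizing probability when the blocklength exceeds an absolute constant, and at every Hamming length when the depolarizing probability is below an absolute constant. In both cases no code of the same length and cardinality has a smaller error probability, and every optimal code is a perfect code made of product states. The proof establishes, under the same conditions, the conjectured majorization inequality for the sum of the $n+1$ largest output eigenvalues of $n$ channel uses. The two constants are not evaluated.

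## I. Introduction

The smallest error probability of a code of given length and cardinality is known exactly in very few cases. The standard example is the binary symmetric channel, for which perfect codes such as those of Hamming [1] meet the sphere-packing bound [2]. That bound is an instance of the meta-converse of Polyanskiy, Poor and Verdú [3], and the codes meeting it were generalized to other symmetric channels in [4].

For channels with quantum outputs, hypothesis-testing converses were obtained in [5], [6]. Blasco Coll, Vazquez-Vilar and Fonollosa [7] defined perfect and quasi-perfect codes in this setting. Their main theorem [7, Th. 4] states that such codes attain the meta-converse when the channel is symmetric. They applied it to a depolarizing channel that acts on all qubits at once, and left open the existence of such codes for other channels of practical interest.

If each qubit is depolarized independently, the output spectrum depends on the entanglement of the codeword, and the symmetry hypothesis fails. The optimality of classical codes cannot then be taken for granted. Entangled codewords reduce the error probability for some qubit channels [8], and quantum codewords can outperform all classical codes on the quantum erasure channel [9].

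A related line of work studies the output spectrum of the memoryless depolarizing channel. King [10] proved that product inputs maximize every Schatten norm, which determines the capacity and yields a strong converse [11]. It has been conjectured that the output of a pure product state majorizes every other output [12], [13]. This is known for two channel uses [14], while a stronger conjecture from [12] is false [15]. The closest result to ours is due to Song, Wang, Tomamichel and Fang [13]. For fixed noise, they prove all the majorization inequalities up to an additive term $O(n^{-1/2})$, and deduce that entanglement gains at most $O(1)$ bits at fixed error probability. A bound with an additive error cannot decide whether a given code is optimal.

In this work we obtain an exact result. Let $p\in(0,1)$ be the depolarizing probability, and let $q=p/2$, $n=2^r-1\ge3$ and $M=2^n/(n+1)$. We show that there are absolute constants $n_0$ and $p_0>0$ such that, if $n\ge n_0$ or $p\le p_0$, the minimum error probability over all codes of $M$ states on $n$ qubits is
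$$1-(1-q)^n-nq(1-q)^{n-1}.$$
This is the value of the meta-converse, and Hamming codes attain it. The conclusion of [7, Th. 4] thus extends to an infinite family of codes over a channel that is not symmetric. We also characterize all the optimal codes.

Section II introduces the channel model, and Section III bounds sums of partially erased states. Section IV proves the spectral inequality, treating separately a large and a bounded expected number of errors. Section V applies it to Hamming codes, and Section VI discusses what remains open.

### A. Notation

We write $\mathbb 1$ for the identity, $X^*$ for the adjoint and $P^\perp=\mathbb 1-P$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For self-adjoint $X$, the positive part is $X_+$, and $\{X>\tau\}$, $\{X\ge\tau\}$ are spectral projectors.

For $X\ge0$, let $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ be the eigenvalues, padded with zeros, and let $\|X\|_{(k)}$ be the sum of the first $k$. For $\tau>0$ we define
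$$\Phi_k(X;\tau)\triangleq\sum_{i\le k}(\lambda_i(X)-\tau)_+=\max_{0\le j\le k}\bigl(\|X\|_{(j)}-j\tau\bigr),$$
which is convex and monotone in $X$.

Binary strings are identified with subsets of $\{1,\dots,n\}$. The Pauli operators $\mathsf X^f$ and $\mathsf Z^z$ act on the qubits in $f$ and $z$. On qubit $i$, $\sigma_i^-=|0\rangle\langle1|$ and $\sigma_i^+=|1\rangle\langle0|$. A pure state is *entangled* if it is not a product of $n$ one-qubit states. The letters $C,c$ denote positive absolute constants that may change from line to line.

## II. Memoryless Depolarizing Channels

### A. Codes and the Meta-Converse

Let $\mathcal D_p(\rho)=(1-p)\rho+p\operatorname{tr}(\rho)\mathbb 1/2$ with $0<p<1$. We consider the channel $\rho\mapsto W_\rho=\mathcal D_p^{\otimes n}(\rho)$, whose input alphabet is the set of all $n$-qubit states. A code $\mathcal C=\{\rho_1,\dots,\rho_M\}$ has error probability
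$$\mathsf P_{\mathsf e}(\mathcal C)\triangleq\min_{\{\Pi_m\}}\Bigl\{1-\frac1M\sum_m\operatorname{tr}(W_{\rho_m}\Pi_m)\Bigr\},$$
where the minimum is over all POVMs.

Let $\alpha_\beta(\rho\|\rho')$ be the minimum of $1-\operatorname{tr}(\rho T)$ over $0\le T\le\mathbb 1$ with $\operatorname{tr}(\rho'T)\le\beta$. The meta-converse [6], [7, Th. 2] is
$$\mathsf P_{\mathsf e}(\mathcal C)\ge\inf_{\mathsf P}\sup_\mu\alpha_{1/M}(\mathsf PW\,\|\,\mathsf P\otimes\mu).\tag{1}$$
Here $\mathsf P$ is a finitely supported input distribution, $\mu$ is an output state, $\mathsf PW=\bigoplus_\rho\mathsf P(\rho)W_\rho$ and $\mathsf P\otimes\mu=\bigoplus_\rho\mathsf P(\rho)\mu$.

Following [7], a code is *perfect* with parameters $t,\mu$ if the projectors $\{W_{\rho_m}-t\mu\ge0\}$ are mutually orthogonal and sum to $\mathbb 1$. The channel is *symmetric* with respect to $\mu$ if, for every $t$, the quantity $\operatorname{tr}(W_\rho\{W_\rho-t\mu\ge0\})$ does not depend on $\rho$.

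*Example 1:* Symmetry with respect to $\mu_0\triangleq2^{-n}\mathbb 1$ means that all outputs have the same spectrum. For $n=2$, a Bell state gives the eigenvalues $1-3p/4,p/4,p/4,p/4$, whereas a pure product state gives three distinct eigenvalues. Symmetry therefore fails even on pure inputs.

### B. Erased States

Let $\psi$ be a unit vector. For a set $S$ of qubits, define
$$G_S\triangleq\mathbb 1_S\otimes\operatorname{tr}_S(\psi\psi^*),\qquad A_\theta(\psi)\triangleq\mathbb E\,G_S ,$$
where in the expectation each qubit belongs to $S$ independently with probability $\theta$. We extend $A_\theta$ linearly to mixed states. With $q=p/2$ and $\theta=q/(1-q)$, we have $W_\rho=(1-q)^nA_\theta(\rho)$. For a pure product input, $A_\theta$ has the eigenvalues $\theta^j$ with multiplicities $\binom nj$.

Erasing a qubit amounts to taking half the sum of its four Pauli conjugates. Hence
$$G_S\le\mathbb 1,\qquad G_S\le2G_{S\cup\{i\}},\tag{2}$$
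$$A_\theta(\psi)=\sum_f\theta^{|f|}\,\mathbb E_z\bigl[\mathsf X^f\mathsf Z^z\psi\psi^*\mathsf Z^z\mathsf X^f\bigr].\tag{3}$$
In (3) the bits $z_i$ are independent, with mean $1/2$ on $f$ and $\theta/2$ elsewhere.

We often pass from $VV^*$ to the Gram matrix $V^*V$, which has the same nonzero eigenvalues. In particular, for Kraus operators $K_j$, the output on $\psi$ has the same nonzero eigenvalues as $\Gamma(\psi\psi^*)$, where $\Gamma(\rho)\triangleq[\operatorname{tr}(\rho K_j^*K_{j'})]_{j,j'}$ is linear in $\rho$.

Let $\rho_S$ be the marginal of $\psi$ on $S$, with eigenvalues $\nu_{S,0}\ge\nu_{S,1}\ge\cdots$. We measure entanglement by
$$N(\psi)\triangleq\sum_i\nu_{\{i\},1},\qquad\ell_S\triangleq1-\operatorname{tr}\rho_S^2,\qquad L_\theta\triangleq\mathbb E\,\ell_S .$$
For $0<\theta<1$, both $N$ and $L_\theta$ vanish exactly on product states. For disjoint $S$ and $T$,
$$1-\nu_{S,0}\le\ell_S\le2(1-\nu_{S,0}),\qquad\|\rho_{S\cup T}-\rho_S\otimes\rho_T\|_1\le6\sqrt{1-\nu_{S,0}}.\tag{4}$$
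The last bound holds because $\psi\psi^*$ is within $2\sqrt{1-\nu_{S,0}}$, in trace norm, of a state that factorizes across $S$.

Two random sets are associated with $\psi$, both independent of $S$. The *aligned basis* is a product basis in which $\rho_{\{i\}}=\operatorname{diag}(\nu_{\{i\},0},\nu_{\{i\},1})$ for every $i$. Measuring $\psi$ in it gives a set $x$ with $\mathbb E|x|=N$.

As in the product test [16], we may also measure on $\psi\otimes\psi$ the swap of each pair of corresponding qubits. Let $y$ be the set of outcomes $-1$. Then $|y|$ is even and $\operatorname{tr}\rho_S^2=\mathbb E_y(-1)^{|y\cap S|}$, so
$$\ell_S=2\Pr\nolimits_y\bigl[|y\cap S|\text{ odd}\bigr],\qquad L_\theta=\mathbb E\bigl[1-(1-2\theta)^{|y|}\bigr].\tag{5}$$
Thus $L_\theta$ is concave on $[0,1]$, $L_1=0$, and $N\le2\,\mathbb E|y|$. For $\theta\le1/2$,
$$\tfrac12\,\mathbb E\min\{1,\theta|y|\}\le L_\theta\le2\,\mathbb E\min\{1,\theta|y|\}.\tag{6}$$

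### C. Comparison with Product Inputs

Let $\lambda_i$ and $\lambda_i^0$ be the ordered eigenvalues of $A_\theta$ on $\psi$ and on a pure product state, respectively. We use the inequality
$$\sum_i\varphi(\lambda_i)\le\sum_i\varphi(\lambda_i^0).\tag{7}$$
It is known for $\varphi(u)=u^s$ with $s\ge1$ [10], and for $\varphi(u)=-t\ln(t+u)$ with $t>0$ [13, Th. 4]. The idea of using the second family to estimate eigenvalue sums comes from [13]. We need a form that keeps the convexity remainders
$$B_i\triangleq\varphi(\lambda_i)-\varphi(\lambda_i^0)-\varphi'(\lambda_i^0)(\lambda_i-\lambda_i^0)\ge0.$$

**Lemma 1.** *Let $b_r(m)=\sum_{j\le r}\binom mj$ and $\Delta_r=\sum_{i\le b_r(n)}(\lambda_i-\lambda_i^0)$. For either family of functions,*
$$\sum_iB_i\le-\sum_{r=0}^{n-1}\bigl(\varphi'(\theta^r)-\varphi'(\theta^{r+1})\bigr)\Delta_r,\qquad-\Delta_r\le2\,\mathbb E\bigl[b_r(|S|)\,1\{x\cap S\ne\emptyset\}\bigr].$$

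*Proof:* The first bound follows from (7) by summation by parts, since $\Delta_n=0$.

For the second, work in the aligned basis and let $P$ project onto the span of $\{\mathsf X^f\psi:|f|\le r\}$. Its rank is at most $b_r(n)$. We have $G_S\ge\sum_{f\subseteq S}v_fv_f^*$ with $v_f=|f\rangle\langle\emptyset|_S\,\psi$. The overlap of $v_f$ with $\mathsf X^f\psi$ is $\Pr_x[x\cap S=\emptyset]$. Hence
$$\operatorname{tr}(PG_S)\ge b_r(|S|)\bigl(1-2\Pr\nolimits_x[x\cap S\ne\emptyset]\bigr).$$
Averaging over $S$ gives the claim, because $\mathbb E\,b_r(|S|)=\sum_{j\le r}\binom nj\theta^j$. ∎

## III. Sums of Erased States

Let $\{|a\rangle_S\}$ be an ordered eigenbasis of $\rho_S$, and write $\psi=\sum_a|a\rangle_S\otimes\psi_a$. The vectors
$$v_{S,a,e}\triangleq|a\rangle\langle e|_S\,\psi=|a\rangle_S\otimes\psi_e$$
are orthogonal, have squared norms $\nu_{S,e}$, and satisfy $G_S=\sum_{a,e}v_{S,a,e}v_{S,a,e}^*$. For disjoint $S$ and $T$,
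$$\langle v_{S,a,e}|v_{T,a',e'}\rangle=\langle a,e'|\rho_{S\cup T}|e,a'\rangle=\langle v_{T,e',a'}|v_{S,e,a}\rangle.\tag{8}$$

### A. Disjoint Blocks

The next lemma limits how well errors on one block can be imitated by errors on the others.

**Lemma 2.** *Consider disjoint sets of qubits, one of which is $S$, and fix $e$. Let $V$ have the columns $v_{S,a,e}$, indexed by $a$. Let $\hat V$ have as columns all the vectors $v_{T,a',e'}$ of the other sets. For every matrix $Z$ of matching size,*
$$|\operatorname{tr}(V^*\hat VZ)|^2\le\nu_{S,e}\bigl(\|\hat VZ\|_2^2+\kappa\|Z\|_2^2\bigr)\tag{9}$$
*with $\kappa=3$. If $S$ is a single qubit, (9) holds with $\kappa=1+\nu_{S,0}\nu_{S,1}$.*

*Proof:* Write $\nu_a=\nu_{S,a}$. Column $a$ of $\hat VZ$ is $Y_a\psi$, where $Y_a=\sum_TY_{a,T}$ and $Y_{a,T}$ acts on $T$. The numbers $h_a^2=\sum_T\|Y_{a,T}\|_2^2$ sum to $\|Z\|_2^2$. The trace in (9) equals $\langle\psi_e|\sum_aY_a\psi_a\rangle$, so it suffices to bound $\|\sum_aY_a\psi_a\|^2$.

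Operators on different sets commute, so $[Y_a,Y_a^*]\le h_a^2\mathbb 1$. The Böttcher–Wenzel inequality $\|[X,Y]\|_2\le\sqrt2\|X\|_2\|Y\|_2$ [17], applied on each set, gives $\|[Y_a^*,Y_{a'}]\|\le\sqrt2h_ah_{a'}$. For $a\ne a'$ we write
$$\langle Y_a\psi_a|Y_{a'}\psi_{a'}\rangle=\langle Y_{a'}^*\psi_a|Y_a^*\psi_{a'}\rangle+\langle\psi_a|[Y_a^*,Y_{a'}]\psi_{a'}\rangle .$$
The first terms sum to at most
$$\sum_{a\ne a'}\|Y_a^*\psi_{a'}\|^2\le\sum_{a\neq a'}\bigl(\|Y_a\psi_{a'}\|^2+\nu_{a'}h_a^2\bigr).$$
Therefore
$$\Bigl\|\sum_aY_a\psi_a\Bigr\|^2\le\sum_a\|Y_a\psi\|^2+\sum_a(1-\nu_a)h_a^2+\sqrt2\sum_{a\ne a'}\sqrt{\nu_a\nu_{a'}}\,h_ah_{a'}.$$
The quadratic form in $h$ is at most $(1+\sqrt2)\sum_ah_a^2$. For a qubit, its matrix has trace $1$ and determinant $-\nu_0\nu_1$, so its largest eigenvalue is at most $1+\nu_0\nu_1$. ∎

We now take single qubits as blocks. Let $G\triangleq\sum_iG_{\{i\}}$, which has trace $2n$ and rank at most $4n$, and let $\epsilon_k\triangleq\sum_{i>k}\lambda_i(G)$.

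**Lemma 3.** *For every integer $k\ge0$, we have $42\epsilon_k+k-n-1\ge N(\psi)/4$.*

*Proof:* We first show that, for $0\le k\le4n$,
$$k+14\epsilon_k\ge n+N/4.\tag{10}$$
Let $\mathsf V$ have all $4n$ columns $v_{\{i\},a,e}$, and let $\Gamma=\mathsf V^*\mathsf V$. Let $Q$ project onto eigenvectors of $\Gamma$ for its $4n-k$ smallest eigenvalues. The diagonal block of $Q\Gamma$ belonging to qubit $i$ is positive semidefinite. Call its trace $d_i$, so that $\sum_id_i=\epsilon_k$.

Fix $(i,e)$ and put $\nu_e=\nu_{\{i\},e}$. Let $J$ be the injection of the two coordinates $(i,\cdot,e)$, and let $u=\operatorname{tr}(J^*QJ)\in[0,2]$. Split $QJ$ into its rows $U$ belonging to qubit $i$ and its remaining rows $-Z$. Let $\mathsf V_i$ consist of the four columns of qubit $i$. Then $\hat VZ=\mathsf V_iU-\mathsf VQJ$, and
$$\operatorname{tr}(V^*\hat VZ)=\nu_eu-\operatorname{tr}(J^*Q\Gamma J),\qquad\|\hat VZ\|_2^2\le\|\mathsf V_iU\|_2^2+3d_i,\qquad\|Z\|_2^2=u-\|U\|_2^2.$$
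The matrix $\mathsf V_i^*\mathsf V_i$ is diagonal with entries at most $\kappa=1+\nu_0\nu_1$, and $\|J^*QJ\|_2^2\ge u^2/2$. If $\nu_e>0$, Lemma 2 therefore gives
$$\nu_eu^2-4d_i\le\kappa u-\tfrac12(\kappa-\nu_e)u^2+3d_i .$$
This implies $u\le2\kappa/(\kappa+\nu_e)+7d_i$, which also holds trivially if $\nu_e=0$. By Jensen's inequality, qubit $i$ contributes to $k=\operatorname{tr}Q^\perp$ at least
$$\sum_e\frac{2\nu_e}{\kappa+\nu_e}-14d_i\ge\frac2{2-\nu_0\nu_1}-14d_i\ge1+\frac{\nu_1}4-14d_i .$$
Summing over $i$ proves (10).

The lemma is trivial for $k=0$, and it suffices to treat $1\le k\le\operatorname{rank}G$. Let $P$ project onto $k$ leading eigenvectors of $G$. By (2), $n\|P^\perp\psi\|^2\le2\epsilon_k$. Choose a unit vector $\phi$ in the range of $P$ such that $P\psi$ is a multiple of $\phi$. The projector $P'=P-\phi\phi^*+\psi\psi^*$ has rank $k$ and fixes $\psi$. Since $\langle\psi|G|\psi\rangle\ge\|P\psi\|^2\langle\phi|G|\phi\rangle$ and $\|G\|\le n$, we have $\operatorname{tr}(P'^\perp G)\le3\epsilon_k$.

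Now consider $\psi^{\otimes m}$. The $m$ subspaces $\psi\otimes\cdots\otimes\operatorname{ran}P'\otimes\cdots\otimes\psi$ span a space of dimension $1+m(k-1)$. This space misses at most $3m\epsilon_k$ of the trace of the corresponding operator $G$. So (10) gives
$$1+m(k-1)+42m\epsilon_k\ge m(n+N/4).$$
Divide by $m$ and let $m\to\infty$. ∎

### B. Independent Erasures

**Lemma 4.** *For $0\le\theta\le1$, we have $A_{(1+\theta)/2}(\psi)\le\frac12\bigl(\mathbb 1+A_\theta(\psi)\bigr)$.*

*Proof:* Every bipartite state satisfies $\rho_U\otimes\mathbb 1+\mathbb 1\otimes\rho_{U'}\le\mathbb 1+\rho_{UU'}$ [18]. To see this, apply the completely positive map $X\mapsto\operatorname{tr}(X)\mathbb 1-X^T$ to both factors of $\rho_{UU'}^T$.

Split the complement of $S$ uniformly at random into $U$ and $U'$. The inequality gives $G_{S\cup U}+G_{S\cup U'}\le\mathbb 1+G_S$, and we take expectations. ∎

The next bound has an error term proportional to the entanglement. Its left-hand side also gives extra weight to entangled sets.

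**Lemma 5.** *Let $0<\theta\le1/2$, let $P$ be a projector of rank $k\ge1$, and let $g_S=\operatorname{tr}(PG_S)$. Then*
$$\mathbb E\bigl[(1+\ell_S/6)\,g_S\bigr]\le1+\theta(k-1)+C\bigl(1+\sqrt{\theta k}\bigr)L_\theta .$$

*Proof:* Put $B=\lfloor1/\theta\rfloor-1$, $\pi=1-B\theta$ and $\beta=\theta/\pi$. Then $\theta\le\pi<2\theta$ and $\pi<2/3$. Assign each qubit independently to a block $S_0$ with probability $\pi$, or to one of $S_1,\dots,S_B$ with probability $\theta$ each. Let $T$ contain each qubit of $S_0$ independently with probability $\beta$. For a fixed partition, define
$$H_0=\beta^{-1}\mathbb E_TG_T,\qquad H_b=\omega_bG_{S_b}\ \ (b\ge1),\qquad\omega_b=1+\ell_{S_b}/2,\qquad H=\sum_{b=0}^BH_b .$$
Let $\ell_0=\mathbb E_T\ell_T$ and $\bar\ell=\sum_{b\ge1}\ell_{S_b}$. Averaging over partitions gives
$$\theta\,\mathbb EH\ge\mathbb E[(1+\ell_S/6)G_S],\qquad\mathbb E\ell_0=L_\theta,\qquad\mathbb E\bar\ell=BL_\theta .\tag{11}$$
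We call a vector $v_{\cdot,a,e}$ *principal* if $e=0$, and *secondary* otherwise. Let $H^{\rm pr}$ be the principal part of $\sum_{b\ge1}H_b$.

*1) Secondary vectors:* Let $P_1=\{H>1\}$ and $R=P_1H^{-1}$, with the inverse taken on the range of $P_1$. Then $\|R\|$, $\|HR\|$ and $\|RHR\|$ are at most $1$.

Fix $b\ge1$ and $e\ge1$, and put $\nu=\nu_{S_b,e}$. Take $V$ and $\hat V$ as in Lemma 2 for the sets $S_1,\dots,S_B$, and let $\hat H=H-H_0-H_b$. We have $V^*H_b=\omega_b\nu V^*$ with $\omega_b\nu\le3/4$. The eigenvalue equations of $H$ thus give
$$\|V^*P_1\|_2\le4\|V^*H_0R\|_2+4\|V^*\hat HR\|_2 .$$
By (8), $\operatorname{tr}(V^*G_TV)\le\nu$. Hence $\|V^*H_0R\|_2\le\|V^*H_0^{1/2}\|_2\le\sqrt{2\nu}$.

For the other term, put $Y=\hat V^*\hat V+3\cdot\mathbb 1$. Lemma 2 with $Z=Y^{-1}\hat V^*V$ gives $\|V^*\hat VY^{-1/2}\|_2^2\le\nu$. Write $\hat H=\hat V\omega\hat V^*$ with $\omega$ diagonal. Since $\|H_0\|\le2$ and $\|H_b\|\le3/2$,
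$$\|Y^{1/2}\omega\hat V^*R\|^2\le\|\hat HR\|^2+\tfrac92\|R\hat HR\|\le\bigl(\tfrac92\bigr)^2+\tfrac92 .$$
It follows that $\|V^*P_1\|_2^2\le C\nu$. Summing over $b$ and $e$ and using (4), we obtain
$$\Phi_k(H;1)\le\Phi_k(H_0+H^{\rm pr};1)+C\bar\ell.\tag{12}$$

*2) Principal vectors:* By (4), the Gram matrix of $H^{\rm pr}$ has diagonal blocks $\omega_b\nu_{S_b,0}\mathbb 1\le\mathbb 1$. By (8), its off-diagonal blocks are those of $U^T$, where $U$ is the Gram matrix of the vectors $\sqrt{\omega_b}\,v_{S_b,0,a}$.

A positive matrix with $B$ diagonal blocks is at most $B$ times its block-diagonal part. So the off-diagonal part of $U^T$ is at most $(1-1/B)U^T$. Since $\operatorname{tr}U=\sum_b\omega_b$,
$$\operatorname{tr}(H^{\rm pr}-\mathbb 1)_+\le B-1+\bar\ell.\tag{13}$$

*3) Coupling with $H_0$:* Write $H_0=V_0V_0^*$, with columns $\sqrt{\Pr[T]/\beta}\,v_{T,a,e}$, and $H^{\rm pr}=V_1V_1^*$, with columns $\sqrt{\omega_b}\,v_{S_b,a,0}$. Their joint Gram matrix is $\Gamma_0+\Gamma_1+\Gamma_2$. Here $\Gamma_0=V_0^*V_0\oplus V_1^*V_1$, while $\Gamma_1$ and $\Gamma_2$ are self-adjoint and off-diagonal, with upper blocks $V_0^*\psi\psi^*V_1$ and $E=V_0^*(\mathbb 1-\psi\psi^*)V_1$.

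The matrix $\Gamma_0+\Gamma_1$ is positive semidefinite and has the same trace as $\Gamma_0$. As $\Gamma_1$ has at most one negative eigenvalue, $\lambda_i(\Gamma_0+\Gamma_1)\ge\lambda_{i+1}(\Gamma_0)$. Comparing the sums of the small eigenvalues gives $\|\Gamma_0+\Gamma_1\|_{(j)}\le\|\Gamma_0\|_{(j+1)}$. With (13),
$$\Phi_k(\Gamma_0+\Gamma_1;1)\le\Phi_{k+1}(H_0;1)+B+\bar\ell .$$

Let $\Pi$ project onto the eigenvectors of the joint Gram matrix that contribute to $\Phi_k(\cdot\,;1)$. It remains to bound $\operatorname{tr}(\Pi\Gamma_2)$. We treat the two kinds of rows of $E$ separately.

By (8), the entries of the principal rows are weighted inner products of vectors $(\mathbb 1-\psi\psi^*)v_{S,0,a}$. For each set $S$, the squared norms of these vectors sum to $1-\nu_{S,0}^2\le2\ell_S$. The principal rows thus form a matrix of trace norm at most $C\sqrt{\ell_0\bar\ell}$.

Let $J$ be the injection of the secondary coordinates of $V_0$. By (4), $\|V_0J\|^2\le2\ell_0$. The range of $\Pi$ has an orthonormal basis of at most $k$ vectors $\gamma^{-1/2}[V_0\ V_1]^*\phi$, with $\gamma>1$ and $\|\phi\|=1$. Hence $\|\Pi J\|_2^2\le2k\ell_0$. Moreover, $\|E\|_2^2\le C\bar\ell$ by (8) and (4).

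Together these estimates give $|\operatorname{tr}(\Pi\Gamma_2)|\le C\sqrt{k\ell_0\bar\ell}$. With (12),
$$\Phi_k(H;1)\le\Phi_{k+1}(H_0;1)+B+C\bar\ell+C\sqrt{k\ell_0\bar\ell}.\tag{14}$$

*4) Iteration:* We claim that there is an absolute constant $D$ such that, for every integer $j\ge0$,
$$\Phi_k(A_\theta(\psi);\theta)\le1-\theta+D\sqrt k\,L_\theta+(2/3)^j(k+j)\tag{15}$$
for all $n\ge0$, all $\psi$, all $k\ge1$ and all $\theta\in(0,1]$. This is trivial for $j=0$ and for $\theta=1$.

Assume (15) for $j$, and let $\theta\le1/2$. The operator $\beta H_0$ is the output of $A_\beta$ acting on $S_0$ alone, so its Gram matrix is linear in $\rho_{S_0}$. Decompose $\rho_{S_0}$ into pure states and apply (15) to each, with parameters $k+1$ and $\beta$. Since $\Phi_{k+1}$ is convex and $\ell_T$ is concave in the state,
$$\beta\,\Phi_{k+1}(H_0;1)\le1-\beta+D\sqrt{k+1}\,\ell_0+(2/3)^j(k+j+1).$$
Insert this in (14) and average over partitions, using (11) and the Cauchy–Schwarz inequality. We get
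$$\Phi_k(\theta\,\mathbb EH;\theta)\le1-\theta+\bigl[\pi D\sqrt{k+1}+C(1+\sqrt{\theta k})\bigr]L_\theta+(2/3)^{j+1}(k+j+1),\tag{16}$$
where $C$ does not depend on $D$. Since $\pi\sqrt{k+1}\le\frac{2\sqrt2}3\sqrt k$, a large enough $D$ yields (15) for $j+1$ and $\theta\le1/2$.

For $1/2<\theta<1$, put $\theta'=2\theta-1$. Lemma 4 gives $\Phi_k(A_\theta;\theta)\le\frac12\Phi_k(A_{\theta'};\theta')$, and concavity gives $L_{\theta'}\le2L_\theta$. So (15) passes from $\theta'$ to $\theta$. Finitely many such steps reach $(0,1/2]$, which completes the induction.

Finally, let $j\to\infty$ in (16), and use $\pi\sqrt{k+1}\le2\sqrt{\theta k}$ together with (11). ∎

When $\theta k$ is large, the extra weight in Lemma 5 outweighs the error term.

**Lemma 6.** *There is an absolute constant $\Lambda_1\ge1$ such that, if $\theta\le1/2$, $\theta k\ge\Lambda_1$, $k\le2^n$ and $\|A_\theta(\psi)\|_{(k)}\ge0.9\,\theta k$, then*
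$$\|A_\theta(\psi)\|_{(k)}\le1+\theta(k-1)-c\,\theta kL_\theta .$$

*Proof:* Let $P$ attain $\|A_\theta(\psi)\|_{(k)}$. Let $\mathbb Q$ be the law of $S$ reweighted by $g_S/\mathbb Eg_S$.

We have $\mathbb E[G_S\mid i\in S]=\mathbb 1_i\otimes A_\theta(\operatorname{tr}_i\psi\psi^*)$. Lemma 5 and convexity give $\mathbb E[g_S\mid i\in S]\le C\theta k$, so $\mathbb Q[i\in S]\le C_1\theta$ for an absolute constant $C_1$. Since $g_S\le k$, we also have $\mathbb Q[i,i'\in S]\le\theta/0.9\le5/9$ for $i\ne i'$.

Fix a set $y$ of size $m\ge2$, and let $I=|y\cap S|$. If $I\ge11m/12$, then at least $5/6$ of the pairs in $y$ lie in $S$. Hence $\mathbb Q[I\ge11m/12]\le2/3$. By Markov's inequality, $\mathbb Q[I>6C_1\theta m]\le1/6$. The remaining values $j$ of $I$ have total probability at least $1/6$. For each of them, (2) gives
$$\mathbb Q[I=j+1]\ge\frac{\theta(m-j)}{2(j+1)}\,\mathbb Q[I=j]\ge c\min\{1,\theta m\}\,\mathbb Q[I=j].$$
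One of $j$ and $j+1$ is odd, so $\mathbb Q[I\text{ odd}]\ge c\min\{1,\theta m\}$.

Averaging over $y$ with (5) and (6) gives $\mathbb E[\ell_Sg_S]\ge c\,\theta kL_\theta$. The result follows from Lemma 5 when $\Lambda_1$ is large. ∎

## IV. Output Spectrum

For a threshold $\tau\in(\theta^2,\theta)$, define
$$\delta(\psi)\triangleq\operatorname{tr}\bigl(A_\theta(\psi)-\tau\mathbb 1\bigr)_+-(1-\tau)-n(\theta-\tau).$$
This quantity vanishes on product states. We say that $(n,\theta)$ is *admissible* if there is such a $\tau$ for which $\delta(\psi)<0$ for every entangled $\psi$. In this section, $k$ denotes the number of eigenvalues of $A_\theta(\psi)$ that exceed $\tau$.

### A. Large Expected Number of Errors

**Proposition 1.** *There is an absolute constant $\Lambda$ such that $(n,\theta)$ is admissible whenever $\theta\le1/2$ and $\theta n\ge\Lambda$.*

*Proof:* Let $\tau=\theta-C_2/n$ and $R=\sqrt{\theta n}$. We first fix $C_2$ and then take $\Lambda$ large, so that in particular $\tau\ge0.9\,\theta$. With $l=k-n-1$,
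$$\delta(\psi)=\bigl[\|A_\theta(\psi)\|_{(k)}-1-\theta(k-1)\bigr]+C_2\,l/n .$$
If $\theta k<\Lambda_1$, the bracket is at most an absolute constant by Lemma 5, and $l\le-n/2$. We choose $C_2$ so that $\delta<0$ in this case.

Suppose now that $\theta k\ge\Lambda_1$, that $\psi$ is entangled and that $\delta(\psi)\ge0$. Lemma 6 gives $l\ge cR^2kL_\theta>0$. Since $k>n$ and $l\le k$,
$$l\ge cR^2nL_\theta,\qquad L_\theta\le C/R^2.\tag{17}$$
We derive a contradictory upper bound on $l$.

*1) Counting eigenvalues:* Apply Lemma 1 with $\varphi(u)=u^s$, where $\theta^s=1/n$. Then $\theta^{s-1}=R^{-2}$ and $1<s\le1+2\log_2R$. For $n+1<i\le k$ we have $\lambda_i>\tau$ and $\lambda_i^0\le\theta^2$, so
$$B_i\ge\tau^s-s\theta^{2s-2}\tau\ge\frac1n\Bigl(1-\frac{s(C_2+1)}{R^2}\Bigr)\ge\frac1{2n}.$$
Lemma 1 therefore gives
$$\frac l{2n}\le2s\,\mathbb E\bigl[(1+R^{-2})^{|S|}1\{x\cap S\ne\emptyset\}\bigr]\le Cs\,\mathbb E\min\{1,\theta|x|\}.\tag{18}$$

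*2) Comparing $x$ and $y$:* By (6), $N\le2\,\mathbb E|y|\le4nL_\theta$. Let $h=n/R=R/\theta$ and $\eta=\Pr[|x|>h]$. Markov's inequality and (17) give $\eta\le4RL_\theta\le C/R\le1/4$.

Fix $i$ and write $\psi=|0\rangle_i\psi_0+|1\rangle_i\psi_1$ in the aligned basis. Let $\tilde\psi_a$ be the projection of $\psi_a$ onto strings of weight at most $h$. The outcome $i\in y$ leaves the unnormalized vector $(\psi_0\otimes\psi_1-\psi_1\otimes\psi_0)/\sqrt2$. A pair of strings of weight at most $h$ produces at most $2h$ further elements of $y$. Hence
$$\Pr[i\in y,\ |y|\le3h]\ge\|\tilde\psi_0\|^2\|\tilde\psi_1\|^2-|\langle\tilde\psi_0|\tilde\psi_1\rangle|^2\ge\tfrac14\Pr[i\in x,\ |x|\le h]-\eta\,\nu_{\{i\},1},$$
where the last step uses $\psi_0\perp\psi_1$. Summing over $i$ and using (6),
$$\mathbb E\bigl[|x|\,1\{|x|\le h\}\bigr]\le12h\,\mathbb E\min\{1,\theta|y|\}+4\eta N\le ChL_\theta .$$
Thus $\mathbb E\min\{1,\theta|x|\}\le C\theta hL_\theta+\eta\le CRL_\theta$.

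By (18), $l\le CsRnL_\theta$. Since $s\le1+2\log_2R$, this contradicts (17) when $\Lambda$ is large. ∎

### B. Bounded Expected Number of Errors

Throughout this subsection we assume $\theta n\le\Lambda$ and $\theta\le1/4$. We set $c_1=\exp(-2\Lambda)$ and $\tau=c_1\theta/1000$, and take $\theta$ small enough that $\tau>\theta^2$.

Let $\Omega$ be the part of (3) with $|f|\ge2$. The singleton sets $S$ do not contribute to $\Omega$, and each has probability at least $c_1\theta$. Therefore
$$A_\theta(\psi)\ge\Omega+1000\,\tau G,\qquad\operatorname{tr}A_\theta(\psi)-\operatorname{tr}\Omega=1+n\theta.\tag{19}$$
We bound $\delta$ in two ways. The first bound is useful when $N(\psi)$ is large.

**Lemma 7.** *If $n$ exceeds an absolute constant, then $\delta(\psi)\le\theta\,(C-cN(\psi))$.*

*Proof:* Apply Lemma 1 with $\varphi(u)=-t\ln(t+u)$ and $t=K\theta/n$, where $K\ge\Lambda$ is chosen below. Put $a_r=t/(t+\theta^r)$ and $b=a_2-a_1$. Then $a_2\ge1/2$ and $1-b\le K/n+\Lambda/K$, so we may assume $b\ge1/2$.

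Lemma 1 gives $-\Delta_r\le4\theta N(1+\theta)^{n-1}\le C\theta N$. The coefficients $a_{r+1}-a_r$ with $r\ne1$ sum to at most $1-b$. Hence
$$b\Delta_1\le C(1-b)\theta N-\sum_{i>n+1}B_i .\tag{20}$$

For $i>n+1$ and $0<a\le1$, the inequality $\ln(1+u)\le au+\ln(1/a)$ gives
$$B_i\ge a_2\lambda_i-t-t\ln(1+\lambda_i/t)\ge(a_2-a)\lambda_i-t\bigl(1+\ln(1/a)\bigr).$$
Taking $a=1/4$ gives $B_i\ge\lambda_i/4-3t$. Taking $a=a_1$ gives $B_i\ge b(\lambda_i-\tau)+\tau/4$ once $n$ is large in terms of $K$.

Let $\Sigma=\sum_{i=n+2}^{4n}\min\{\lambda_i,\tau\}$ and $d=(n+1-k)_+$. These two bounds and $B_i\ge0$ yield
$$\sum_{i>n+1}B_i\ge b\sum_{i>n+1}(\lambda_i-\tau)_++\Sigma/4-9K\theta .$$
Also $\delta\le\Delta_1+\sum_{i>n+1}(\lambda_i-\tau)_++\tau d$. So (20) implies
$$b\,\delta\le C(1-b)\theta N-\Sigma/4+9K\theta+\tau d.\tag{21}$$

By (19), $\lambda_i\ge1000\,\tau\lambda_i(G)$. With $j=\min\{\max\{k,n+1\},4n\}$, Lemma 3 gives
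$$\Sigma\ge\tau(j-n-1+1000\,\epsilon_j)\ge\tau N/4.$$
If $d>0$, then $j=n+1$ and $\lambda_i(G)\le10^{-3}$ for $i>k$. Lemma 3 then gives $d\le42\epsilon_k\le42\epsilon_{n+1}+0.042\,d$, so $\tau d\le\Sigma/8$.

The right-hand side of (21) is thus at most $C(1-b)\theta N-\tau N/32+9K\theta$. Choosing first $K$ and then $n$ large makes the first term at most $\tau N/64$. ∎

The second bound is useful near product states.

**Lemma 8.** *Fix any product basis, and let $\mathsf w$ be its Hamming weight operator. Put $m=\langle\psi|\mathsf w|\psi\rangle$, $m_2=\|(\mathbb 1+\mathsf w)\psi\|^2$ and $\zeta=\sum_i|\langle\psi|\sigma_i^-|\psi\rangle|^2$. There is a number $s\ge N(\psi)/4$ such that*
$$\delta(\psi)\le C\theta^2(1+m)\bigl[m_2(m+s)+n\zeta\bigr]-\tau s .$$

*Proof:* Write (3) in the given basis. Let $P=\{A_\theta(\psi)>\tau\}$ and
$$s=1000\operatorname{tr}(P^\perp G)+k-n-1.$$
Lemma 3 gives $s\ge N/4$, and (19) gives $\delta\le\operatorname{tr}(P\Omega)-\tau s$. It remains to bound $\operatorname{tr}(P\Omega)$.

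*1) Approximating $P$:* Let $F=\psi\psi^*+\sum_l\sigma_l^+\psi\psi^*\sigma_l^-$, so that $F\le3G$. Let $m_l=\|\sigma_l^-\psi\|^2$. The Gram matrix $\Gamma_F$ of these $n+1$ vectors differs from the identity by at most $\sqrt{m_l}$ in the entries $(0,l)$, and by at most $\sqrt{m_lm_{l'}}$ in the entries $(l,l')$. So $\|\Gamma_F-\mathbb 1\|_2^2\le2m+m^2$, $\|F\|\le2+m$, and
$$\|F-P\|_2^2=\|\Gamma_F-\mathbb 1\|_2^2+k-n-1+2\operatorname{tr}(P^\perp F)\le2m+m^2+s .$$
Writing $P=F+(P-F)$ in $\|\Omega^{1/2}P\|_2^2$, we obtain
$$\operatorname{tr}(P\Omega)\le2(2+m)\operatorname{tr}(F\Omega)+2(2m+m^2+s)\|\Omega\|.\tag{22}$$

*2) The norm of $\Omega$:* For any vector $\phi$ with coordinates $\phi_v$, define
$$\mathcal B(\phi)=\sum_{|f|\ge2}\theta^{|f|}\Bigl(\sum_v|\phi_{v\oplus f}|\,|\psi_v|\Bigr)^2 .$$
For $|f|=j$, split the inner sum according to $f_1=f\setminus v$ and $f_2=f\cap v$. By the Cauchy–Schwarz inequality, its square is at most
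$$2^j\sum_{f_1\sqcup f_2=f}\Bigl(\sum_{v'\supseteq f_1}|\phi_{v'}|^2\tbinom{|v'|}{|f_1|}^{-1}\Bigr)\Bigl(\sum_{v\supseteq f_2}|\psi_v|^2\tbinom{|v|+j}{|f_1|}\Bigr).$$
By Vandermonde's identity, the sum over $|f|=j$ is at most $2^j\|\phi\|^2\sum_v|\psi_v|^2\binom{2|v|+j}j$. For $0\le w\le n$,
$$\sum_{j\ge2}(2\theta)^j\tbinom{2w+j}j\le4\theta^2\tbinom{2w+2}2(1-2\theta)^{-2w-3}\le C\theta^2(1+w)^2 .$$
We conclude that
$$\langle\phi|\Omega|\phi\rangle\le\mathcal B(\phi)\le C\theta^2m_2\|\phi\|^2.\tag{23}$$

*3) The overlap with $F$:* Let $\chi$ be $\psi$ with its all-zero coordinate removed, so that $\|\chi\|^2\le m$. If $f\ne\emptyset$, then one of $v$ and $v\oplus f$ is nonzero. Hence $\langle\psi|\Omega|\psi\rangle\le\mathcal B(\psi)\le4\mathcal B(\chi)\le C\theta^2m\,m_2$.

The rest of $\operatorname{tr}(F\Omega)$ is $\sum_l\sum_{|f|\ge2}\theta^{|f|}\mathbb E_z|\langle\psi|\sigma_l^-\mathsf X^f\mathsf Z^z|\psi\rangle|^2$. It has three kinds of terms.

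- The terms with $l\notin f$ sum to at most $\sum_l\mathcal B(\sigma_l^-\psi)\le C\theta^2m\,m_2$.
- The terms with $l\in f$ and $|f|\ge3$ flip the set $f\setminus\{l\}$. They sum to at most $\theta n\,\mathcal B(\psi)\le C\theta^2m\,m_2$.
- For $f=\{l,i\}$, the operator is $O(\sigma_i^+\pm\sigma_i^-)$, where $O$ is a diagonal contraction on the other qubits. It equals $1$ on strings that avoid $z'=\{l\}\cup(z\setminus f)$. The matrix element therefore has modulus at most $2|\langle\psi|\sigma_i^-|\psi\rangle|+4(m_i\sum_{j\in z'}m_j)^{1/2}$. Since $\mathbb E_z\sum_{j\in z'}m_j\le m_l+\theta m$, these terms sum to at most $C\theta^2(n\zeta+m^2)$.

Thus $\operatorname{tr}(F\Omega)\le C\theta^2(m\,m_2+n\zeta)$. Inserting this and (23) in (22) completes the proof. ∎

The two lemmas leave out states that have a small component far from a product state. We separate such a component by cutting in Hamming weight, a discrete form of the localization method for Schrödinger operators [19, Ch. 3].

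**Proposition 2.** *There is an absolute constant $\theta_0\in(0,1/4]$ such that $(n,\theta)$ is admissible whenever $\theta\le\theta_0$ and $\theta n\le\Lambda$.*

*Proof:* Let $\psi$ be entangled. In its aligned basis, $m=N\le4s$, $\zeta=0$ and $m_2\le1+3nN$. Lemma 8 gives $\delta<0$ if $\theta(1+N)(1+3nN)\le c_2$, for an absolute constant $c_2>0$.

Assume that this condition fails. Since $N\le n$, we can make $n$ as large as we wish by decreasing $\theta_0$. Lemma 7 gives $\delta<0$ if $N$ exceeds an absolute constant $N_0$. For small $\theta_0$, the remaining states satisfy
$$N\le N_0,\qquad\theta N\ge c/n.\tag{24}$$
All asymptotic estimates below are uniform over these states.

*1) The cut:* Let $\xi>0$ be a small absolute constant, fixed in step 2. We have $\Pr[|x|\ge\xi n]=O(1/n)$. By the pigeonhole principle, there is $h\in[\xi n,2\xi n]$ such that $|x|$ lies within $\sqrt n$ of $h$ with probability $O(n^{-3/2})$. Write $\psi=\psi_<+\psi_>$ according to whether the weight is at most $h$. Let $\eta=\|\psi_>\|^2=O(1/n)$.

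Let $\Gamma(\cdot)$ be the Gram map of the Kraus operators in (3). It satisfies $\|\Gamma(\phi\phi'^*)\|_1\le(1+\theta)^n\|\phi\|\|\phi'\|$. Suppose that the weights occurring in $\phi$ and $\phi'$ differ by more than $\sqrt n$. Then an entry of $\Gamma(\phi\phi'^*)$ vanishes unless one of its two Kraus operators flips more than $\sqrt n/2$ qubits. Such operators have total weight at most $\sum_{j>\sqrt n/2}\Lambda^j/j!$, which decays faster than any power of $n$.

Separating the parts of $\psi_<$ and $\psi_>$ within $\sqrt n$ of $h$, we conclude that $\|\Gamma(\psi_<\psi_>^*)\|_1=o(1/n)$.

Put $\phi=\psi_</\sqrt{1-\eta}$ and $\phi_\pm=(\phi\pm\psi_>/\sqrt\eta)/\sqrt2$, omitting $\phi_\pm$ if $\eta=0$. Then
$$\psi_<\psi_<^*+\psi_>\psi_>^*=(1-2\eta)\phi\phi^*+\eta\,\phi_+\phi_+^*+\eta\,\phi_-\phi_-^* .$$
The function $\operatorname{tr}(\Gamma-\tau\mathbb 1)_+$ is convex and $1$-Lipschitz in trace norm. Therefore
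$$\delta(\psi)\le(1-2\eta)\delta(\phi)+\eta\,\delta(\phi_+)+\eta\,\delta(\phi_-)+o(1/n).\tag{25}$$

*2) The state $\phi$:* Apply Lemma 8 to $\phi$ in the aligned basis of $\psi$. Here $m\le N_0$ and $m_2\le1+6\xi nN_0$. Since $\langle\psi|\sigma_i^-|\psi\rangle=0$, we have $\langle\psi_<|\sigma_i^-|\psi_<\rangle=-\langle\sigma_i^+\psi|\psi_>\rangle$. The bound $\|F\|\le2+N_0$ for $\psi$ then gives $\zeta=O(1/n)$.

The $i$th marginal of $\phi$ has determinant $m_i(1-m_i)-|\langle\phi|\sigma_i^-|\phi\rangle|^2$, with $m_i\le2/3$. This determinant is at most the smaller eigenvalue. Hence $m\le3N(\phi)+3\zeta\le12s+3\zeta$.

For small enough $\xi$ and $\theta_0$, Lemma 8 now gives
$$\delta(\phi)\le-\tau s/2+O(n^{-2})\le-c\,\theta m+O(n^{-2}).$$

*3) The states $\phi_\pm$:* In these states the weight exceeds $\xi n$ with probability $1/2$, and is at most $2N_0$ with probability at least $1/4$. Its variance is therefore at least $cn^2$. Applying (4) to each qubit and its complement shows that this variance is at most $n+6n\sqrt{nN(\phi_\pm)}$. So $N(\phi_\pm)\ge cn$, and Lemma 7 gives $\delta(\phi_\pm)\le-c\,\theta n$.

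Finally, $N(\psi)\le m+\eta n$. Thus (25) gives $\delta(\psi)\le-c\,\theta N(\psi)+o(1/n)$, which is negative by (24). ∎

### C. The Spectral Inequality

**Theorem 1 (Leading output eigenvalues).** *There are absolute constants $n_0$ and $p_0>0$ with the following property. Let $0<p<1$ and $\theta=p/(2-p)$, and assume that $n\ge n_0$ or $p\le p_0$. Then there is $\tau\in(\theta^2,\theta)$ such that every $n$-qubit state $\rho$ satisfies*
$$\operatorname{tr}\bigl(A_\theta(\rho)-\tau\mathbb 1\bigr)_+\le1-\tau+n(\theta-\tau).\tag{26}$$
*A pure state attains equality if and only if it is a product state. In particular, with $q=p/2$,*
$$\|\mathcal D_p^{\otimes n}(\rho)\|_{(n+1)}\le(1-q)^n+nq(1-q)^{n-1}.\tag{27}$$

*Proof:* Take $p_0=\theta_0$ and $n_0=\Lambda/\theta_0$. Note that $\theta\le p$. Under either assumption, Propositions 1 and 2 show that $(n,\theta)$ is admissible when $\theta\le1/2$.

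Suppose that $(n,\theta)$ is admissible with threshold $\tau$. Put $\theta'=(1+\theta)/2$ and $\tau'=(1+\tau)/2$, so that $\tau'\in(\theta'^2,\theta')$. By Lemma 4, the value of $\delta$ at $(\theta',\tau')$ is at most half its value at $(\theta,\tau)$. So $(n,\theta')$ is admissible. Iterating covers every $\theta<1$ when $n\ge n_0$.

This proves (26) and its equality case for pure states, and (26) extends to mixed states by convexity. For (27), use $\|A\|_{(n+1)}\le\operatorname{tr}(A-\tau\mathbb 1)_++(n+1)\tau$. ∎

Inequality (27) is the majorization inequality of index $n+1$ conjectured in [12], [13], for qubits. Coding requires the stronger form (26), because a decoder may assign regions of different dimensions to different messages.

## V. Hamming Codes

Let $n=2^r-1\ge3$ and $M=2^n/(n+1)$. We regard a binary Hamming code as a quantum codebook by sending each codeword as a computational basis state.

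**Theorem 2 (Hamming codes attain the meta-converse).** *Let $0<p<1$ and $q=p/2$, and assume that $n\ge n_0$ or $p\le p_0$. Over all codes $\mathcal C$ of $M$ arbitrary $n$-qubit states,*
$$\min_{\mathcal C}\mathsf P_{\mathsf e}(\mathcal C)=\inf_{\mathsf P}\sup_\mu\alpha_{1/M}(\mathsf PW\,\|\,\mathsf P\otimes\mu)=1-(1-q)^n-nq(1-q)^{n-1}.\tag{28}$$
*A code attains the minimum if and only if its codewords are pure product states, any two of which are orthogonal in at least three positions. Every such code is perfect with respect to $\mu_0=2^{-n}\mathbb 1$. In particular, Hamming codes are optimal.*

*Proof:* Let $\tau$ be as in Theorem 1.

*1) Converse:* Fix $\mathsf P$ and take $\mu=\mu_0$. The diagonal blocks $T_\rho$ of a feasible test satisfy $0\le T_\rho\le\mathbb 1$ and $\sum_\rho\mathsf P(\rho)\operatorname{tr}T_\rho\le n+1$. By (26),
$$\sum_\rho\mathsf P(\rho)\operatorname{tr}\bigl(T_\rho A_\theta(\rho)\bigr)\le\sum_\rho\mathsf P(\rho)\operatorname{tr}\bigl(A_\theta(\rho)-\tau\mathbb 1\bigr)_++(n+1)\tau\le1+n\theta.\tag{29}$$
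Multiplying by $(1-q)^n$ shows that the middle term of (28) is at least the last. By (1), the first term is at least the middle one.

*2) Achievability:* For a product state $\psi$, the projector $E_\psi=\{A_\theta(\psi)\ge\tau\}$ has rank $n+1$. Its range is spanned by the images of $\psi$ under one-qubit operators. Hence $E_\psi E_\phi=0$ if and only if the product states $\psi$ and $\phi$ are orthogonal in at least three positions.

If all pairs of codewords have this property, the $M$ projectors sum to $\mathbb 1$, because $M(n+1)=2^n$. The code is then perfect with parameters $t=2^n(1-q)^n\tau$ and $\mu_0$. Decoding with these projectors succeeds with probability $(1-q)^n(1+n\theta)$. Hamming codes have minimum distance three, so (28) follows.

*3) Optimal codes:* Let $\mathcal C$ be optimal, with optimal decoder $\{\Pi_m\}$. Decompose each $\rho_m$ into eigenvectors $\psi$ of positive weight, and apply (29) to these vectors with the tests $\Pi_m$. Equality must hold for each of them.

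By Theorem 1, each such $\psi$ is a product state. Since $\tau$ is not an eigenvalue of $A_\theta(\psi)$, equality also forces $\Pi_m=E_\psi$. The $i$th one-qubit marginal of $E_\psi$ has eigenvalues $n$ and $1$, and its leading eigenvector is the $i$th factor of $\psi$. So $\Pi_m$ determines $\psi$, and $\rho_m$ is pure. The projectors $\Pi_m$ sum to $\mathbb 1$ and are therefore mutually orthogonal, which is the stated condition. ∎

Under the assumptions of Theorem 2, a code that contains even one entangled codeword is strictly worse than the Hamming code. Collective measurements bring no gain either, since (28) is attained by measuring each qubit in the computational basis and decoding classically.

## VI. Discussion

We have shown that the optimality of generalized perfect codes, established in [7] for symmetric channels, holds for binary Hamming codes on the memoryless qubit depolarizing channel with unrestricted inputs, provided that $n\ge n_0$ or $p\le p_0$. Symmetry is replaced by an extremal property of product states at a single threshold.

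The constant $n_0$ does not depend on $p$. The result therefore covers $p$ of order $1/n$, where the error probability of a Hamming code is bounded away from both zero and one, as well as every fixed $p$.

We have not evaluated $n_0$ and $p_0$, and the values given by our estimates would be far from practical. For the finitely many Hamming lengths below $n_0$, Theorem 2 makes no claim when $p>p_0$. The proof treats only qubits and spheres of radius one, so it does not settle the full majorization conjecture. The optimality of the Golay code and of quasi-perfect codes against entangled codewords would follow from that conjecture, and is not established here.
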